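# Learning Markov Random Fields under Missingness at Random without Complete Records

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the problem of learning a Markov random field on $d$ variables from records whose entries are missing at random (MAR). The missingness mechanism is unknown and may depend arbitrarily on the observed entries. We propose Fitted Cluster Imputation (FCI), which repeatedly imputes small clusters of missing entries from the current model and refits the local conditional distributions.

Let the unknown graph have degree at most $\Delta$, and suppose that every set $S$ of entries is missing with probability at most $\eta^{|S|}$. If $\eta\le 1/(120\Delta)$, then FCI learns all conditionals to accuracy $\varepsilon$ in polynomial time from $O(\varepsilon^{-2}\log d)$ records, which is the complete-data rate. The result holds at every temperature, even if no record is complete. At $\eta=1/(\Delta+1)$ the field is not identifiable, so the threshold is $\Theta(1/\Delta)$.

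At a smaller missing rate, still independent of $d$, we prove a similar guarantee for imputation by chained equations (MICE). MICE may start from any initialization and reuse one dataset, and its number of sweeps does not depend on $d$. In contrast, MICE with exact, unrestricted conditionals can need $e^{\Omega(d)}$ sweeps.

## 1 Introduction

The standard assumption for incomplete data is that entries are *missing at random* (Rubin, 1976): whether they are missing may depend on what was recorded, but not on what was lost. For instance, a physician may skip a test because of earlier results, and a respondent may skip a question because of earlier answers. When there are many variables, two difficulties appear together. The mechanism is an arbitrary high-dimensional function, so it cannot be estimated. Complete records also disappear: if each entry is lost independently with probability $\eta$, their fraction is $(1-\eta)^d$.

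In this work, we ask whether a sparse Markov random field (MRF) can be learned in this setting. With complete data, $O(\log d)$ records suffice. The same is true under independent erasures, because each local marginal can be estimated from the records in which it is observed.

Under MAR this estimate is biased. Take two independent uniform signs, and hide at most one of them. Hide the first with probability $\eta$ when the second is $+1$, and the second with probability $\eta$ when the first is $+1$. The records that contain both signs have odds ratio $(1-2\eta)/(1-\eta)^2\neq 1$, so they show an edge that does not exist. The observed-data likelihood avoids this bias, but it is nonconvex and sums over all missing entries. To our knowledge, even identifiability was not known for general MAR mechanisms without complete records.

Our algorithm, *Fitted Cluster Imputation* (FCI), starts from the biased estimate and improves it in rounds. To estimate a local marginal, it imputes only the missing entries connected to that marginal in the current model. We show that a relative error $\varepsilon$ in the model causes a relative error of only $O(\Delta\eta\varepsilon)$ in the imputed marginals. The constant does not depend on the strength of the interactions. This gives learning at the complete-data rate for $\eta\le1/(120\Delta)$, and this condition is optimal up to the constant.

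We also analyze MICE (van Buuren and Groothuis-Oudshoorn, 2011), a standard imputation method in practice. Näf, Scornet and Josse (2024) point out that its estimation errors propagate through the iterations. They leave the finite-sample error of nonparametric imputation as an open problem. We bound this error for bounded-degree MRFs, allowing $d$ to be exponential in the sample size. The analysis is a reduction: it applies to any supervised learner that tolerates a few corrupted entries in each column. We then show that an exact fit to the current imputed data cannot replace this robustness.

### 1.1 Related Works

**Learning graphical models.** Complete-data algorithms include the neighborhood search of Bresler, Mossel and Sly (2013), on which our fitting step is based, and sparse logistic regression (Ravikumar et al., 2010; Klivans and Meka, 2017). Santhanam and Wainwright (2012) show that $\Omega(\varepsilon^{-2}\log d)$ samples are needed to find edges of strength $\varepsilon$.

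Loh and Wainwright (2012), Hamilton et al. (2017) and Goel et al. (2019) allow missing entries. They tolerate larger missing rates than we do, but the erasures must be independent of the data. Mohan et al. (2013) and Bhattacharyya et al. (2025) allow dependence on the data by imposing structure on the mechanism. Beyond MAR, we only bound how often entries are missing.

**Imputation under MAR.** Liu et al. (2014) and Zhu and Raghunathan (2015) study parametric MICE in fixed dimension. Zou and Näf (2027) study the convergence of nonparametric MICE at the population level. Chérief-Abdellatif and Näf (2026) and Zou et al. (2026) obtain nonparametric convergence results under general MAR for Bayesian and maximum likelihood estimators, in fixed dimension. In contrast, our results are finite-sample and computational, and they need no complete records.

**Iterated fitting.** FCI is a local relative of stochastic EM (Celeux and Diebolt, 1985) and structural EM (Friedman, 1997). Analyzing refits on fresh batches through a contraction is standard for EM (Balakrishnan et al., 2017), and Wu et al. (2023) do so for likelihood fits to self-generated targets. Yi and Caramanis (2015) use decreasing penalties, as we do for MICE. Liang et al. (2018) prove high-dimensional consistency of an impute-and-refit scheme by assuming that its population map contracts. We prove such a contraction.

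Our other tools are the factorization of Brook (1964) and couplings in the style of Dobrushin (1970) and van den Berg and Maes (1994).

## 2 Preliminaries

**Notations.** Let $\Sigma$ be an alphabet of size $k\ge2$, with a reference symbol $o$. For $S\subseteq[d]$, we write $x_S$ and $x_{-S}$ for the coordinates inside and outside $S$. For positive distributions $\mu,\nu$ on $\Sigma$, the Hilbert metric is the largest error in log-odds:
$$d_H(\mu,\nu)=\max_a\log\frac{\mu(a)}{\nu(a)}-\min_a\log\frac{\mu(a)}{\nu(a)}.$$
The maximum is nonnegative, so
$$\mu\ge e^{-d_H(\mu,\nu)}\nu\ge(1-d_H(\mu,\nu))\,\nu,\qquad d_{tv}(\mu,\nu)\le d_H(\mu,\nu).\tag{1}$$
We use $c_0$ for a sufficiently large absolute constant.

### 2.1 Markov Random Fields

Let $p$ be a distribution on $\Sigma^d$, and let $p_j(\cdot\mid x)$ be the law of $X_j$ given $X_{-j}=x_{-j}$. We assume that $p_j(\cdot\mid x)$ depends only on $x_{N(j)}$. Here $N(j)$ is the neighborhood of $j$ in an unknown graph $G$ of degree at most $\Delta$, with $\Delta\ge1$.

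We also assume $p_j(a\mid x)\ge b>0$ for all $j,a,x$. Hence the marginal on any set $W$ satisfies $p_W(v)\ge b^{|W|}$. A small $b$ corresponds to low temperature. An *Ising model* is the case where $\Sigma=\{\pm1\}$ and the log-odds of each $p_j$ are affine in $x$.

A *model* $f$ specifies, for each $j$, a set $S_j\subseteq[d]\setminus\{j\}$ with $|S_j|\le\Delta$ and a positive conditional $f_j(\cdot\mid x)$ that depends only on $x_{S_j}$. These conditionals need not come from a joint distribution. We define
$$\mathrm{err}(f_j)=\max_x d_H\big(f_j(\cdot\mid x),p_j(\cdot\mid x)\big),\qquad \mathrm{err}(f)=\max_j\mathrm{err}(f_j).$$

### 2.2 Missing Data Setup

We draw $X\sim p$ and then a set of missing coordinates $M\sim\pi(\cdot\mid X)$. A *record* is the pair $(M,X_{-M})$, and we observe $n$ independent records. Throughout, the unknown mechanism $\pi$ is MAR:
$$\pi(m\mid x)=\pi(m\mid x')\quad\text{whenever }x_{-m}=x'_{-m}.$$
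We use two immediate consequences.

- **(M1)** If $C\subseteq m$, then given $M=m$ and $X_{-C}$, the vector $X_C$ has law $p(\cdot\mid X_{-C})$.
- **(M2)** The probability $\Pr(j\in M\mid X=x)=\sum_{m\ni j}\pi(m\mid x)$ does not depend on $x_j$. So given $X_{-j}$ and $j\notin M$, the entry $X_j$ has law $p_j(\cdot\mid X)$.

## 3 Fitted Cluster Imputation

In this section, we present FCI (Algorithm 1) and recall MICE (Algorithm 2). A *window* is a set $W\subseteq[d]$ with $|W|\le2\Delta+1$. FCI estimates a frequency table for each window and fits a model to these tables.

**Imputation step.** Fix a model $f$, a window $W$ and a record $(m,x_{-m})$. The *cluster* $C=C_f(W,m)$ is the smallest set that contains $W\cap m$ and contains $S_i\cap m$ for each $i\in C$. In particular, $C\subseteq m$.

Write $C=\{i_1<\dots<i_s\}$. For $y\in\Sigma^C$, let $y^{(l)}$ keep the first $l$ coordinates of $y$ and set the others to $o$. We impute $C$ from
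$$g(y)\ \propto\ \prod_{l=1}^{s}\frac{f_{i_l}(y_{i_l}\mid y^{(l)},x_{-m})}{f_{i_l}(o\mid y^{(l)},x_{-m})}.\tag{2}$$
This is well defined because the conditionals involved read no coordinate of $m\setminus C$.

**Fitting step.** Suppose we have a table $\hat\tau_W$ on $\Sigma^W$ for each window $W\ni j$. For $U\not\ni j$ with $|U|\le2\Delta$, the maximum likelihood conditional is $\hat p_j(a\mid x_U)\propto\hat\tau_{U\cup\{j\}}(a,x_U)$. The procedure $\mathrm{Fit}_j$ returns $f_j=\hat p_j(\cdot\mid x_{S_j})$, where
$$S_j\in\arg\min_{S}\ \max_{S'}\ \max_x\ d_H\big(\hat p_j(\cdot\mid x_S),\ \hat p_j(\cdot\mid x_{S\cup S'})\big).\tag{3}$$
Both $S$ and $S'$ range over subsets of $[d]\setminus\{j\}$ of size at most $\Delta$. If some table has an empty cell, $\mathrm{Fit}_j$ returns the uniform conditional with $S_j=\emptyset$.

> **Algorithm 1: Fitted Cluster Imputation (FCI)**
>
> **Input:** disjoint batches $\mathcal D_0,\dots,\mathcal D_T$ of sizes $n_0,\dots,n_T$. Let $f^{-1}$ be any model.
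>
> For $t=0,\dots,T$:
> 1. Set $\hat\tau_W=0$ for every window $W$.
> 2. For each $W$ and each record $(m,x_{-m})\in\mathcal D_t$, compute $C=C_{f^{t-1}}(W,m)$. If $|C|\le t$, draw $x_C$ from (2) using $f^{t-1}$ and add $1/n_t$ to $\hat\tau_W(x_W)$.
> 3. Set $f^t_j=\mathrm{Fit}_j(\hat\tau)$ for every $j$.

Round $0$ uses only the records in which the window is fully observed. Later rounds admit larger clusters.

> **Algorithm 2: Chained equations (MICE)**
>
> **Input:** $n$ records, supervised learners $\mathrm{Learn}_j$, and accuracies $\varepsilon_1,\dots,\varepsilon_T$. Fill in the missing entries arbitrarily to get $\mathbf Y\in\Sigma^{n\times d}$.
>
> For each sweep $t=1,\dots,T$ and each $j=1,\dots,d$:
> 1. Fit $\hat f_j=\mathrm{Learn}_j(\mathbf Y,\varepsilon_t)$ on the rows in which $j$ is observed.
> 2. Independently for each row $i$ with $j\in M_i$, redraw $Y_{ij}\sim\hat f_j(\cdot\mid Y_{i,-j})$.

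The accuracy $\varepsilon_t$ is used only to tune the learner, for example to set a penalty.

## 4 Theoretical Analysis

Section 4.1 determines the missing rate up to which MRFs are learnable. Section 4.2 gives guarantees for MICE, and Section 4.3 gives a lower bound for MICE with exact conditionals. Proofs are in Appendix B.

### 4.1 The Optimal Missing Rate

We start with the condition that takes the place of complete records.

**Assumption 4.1 (Missing rate).** For all $S\subseteq[d]$ and all $x$, we have $\Pr(S\subseteq M\mid X=x)\le\eta^{|S|}$.

This condition is called local stochasticity in the study of fault tolerance (Gottesman, 2014). It holds if the variables are visited in an adaptive order, and each is skipped with a probability at most $\eta$ that depends arbitrarily on the values recorded so far. It also holds if every record loses a uniformly random set of $\lfloor\eta d\rfloor$ entries. In that case no record is complete once $\eta d\ge 1$.

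On a single record, imputation can amplify the error of the model by the size of the cluster. The next lemma shows that the error contracts on average, even conditionally on a rare value of the window.

**Lemma 4.2.** *Suppose Assumption 4.1 holds with $\kappa:=3\Delta\eta\le1/40$. Fix a model $f$ with $\mathrm{err}(f)\le1/5$. Let $\tau_W$ be the expectation of the table $\hat\tau_W$ built in round $t$ from $f$. Then for every window $W$ and every $v\in\Sigma^W$,*
$$\left|\frac{\tau_W(v)}{p_W(v)}-1\right|\le3\kappa\,\mathrm{err}(f)+\kappa^{t+1}.$$
*For $t=0$, the left side is at most $\kappa$ for every model $f$.*

The bound does not involve $b$, $k$ or $d$. It leads to our main result.

**Theorem 4.3.** *Suppose Assumption 4.1 holds with $\eta\le1/(120\Delta)$. Let $\varepsilon,\delta\in(0,1)$ and $\iota=\Delta\log(kd)+\log(1/\delta)$. Run Algorithm 1 with*
$$T=\lceil\log_2(1/\varepsilon)\rceil,\qquad n_t=\big\lceil c_0\,b^{-(2\Delta+1)}\,4^t\,(T-t+1)\,\iota\big\rceil .$$
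*Then $\mathrm{err}(f^T)\le\varepsilon$ with probability at least $1-\delta$. The total number of records is*
$$n=O\!\left(\frac{\Delta\log(kd)+\log(1/\delta)}{b^{2\Delta+1}\,\varepsilon^2}\right),$$
*and the algorithm uses $(kd)^{O(\Delta)}\,n\,\varepsilon^{-O(\log k)}$ arithmetic operations.*

For fixed $k$, $\Delta$ and $b$, this is polynomial time, and the dependence of $n$ on $d$ and $\varepsilon$ is that of complete data.

Define the *influence* of $i$ on $j$ as the maximum of $d_H(p_j(\cdot\mid x),p_j(\cdot\mid x'))$ over pairs $x,x'$ that differ only at $i$.

**Corollary 4.4.** *Among positive MRFs of degree at most $\Delta$ and MAR mechanisms satisfying Assumption 4.1 with $\eta\le1/(120\Delta)$, the law of a record determines $p$. If all influences along edges of $G$ are at least $\alpha$, then Theorem 4.3 with $\varepsilon<\alpha/4$ recovers $G$ exactly.*

The condition on $\eta$ cannot be improved by more than a constant factor.

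**Proposition 4.5.** *Let $d\ge\Delta+1$. There is a mechanism satisfying Assumption 4.1 with $\eta=1/(\Delta+1)$ under which two MRFs with different graphs give the same law of records. Both MRFs have degree at most $\Delta$ and $b=1/4$.*

### 4.2 Chained Equations

MICE is harder to analyze than FCI. It reuses the same records, and it updates one entry at a time, so old imputation errors persist.

We measure the distance between data matrices by the worst column:
$$\mathrm{dist}(\mathbf X,\mathbf Y)=\max_l\frac1n\#\{i:X_{il}\ne Y_{il}\}.$$
A *clean sample* $(\mathbf X,\mathbf M)$ consists of $n$ independent copies of $(X,M)$. A *completion* of it is a matrix that agrees with $\mathbf X$ on the observed entries. Fix $\varepsilon,\delta\in(0,1)$ and the number of sweeps $T$.

**Assumption 4.6 (Robust learner).** The learners are deterministic, and there is $L\ge1$ with the following property. For each $j$ and each $\rho\in[\varepsilon,2]$, with probability at least $1-\delta/(3dT)$ over a clean sample, every completion $\mathbf Y$ with $\mathrm{dist}(\mathbf X,\mathbf Y)\le\rho/L$ satisfies $\mathrm{err}(\mathrm{Learn}_j(\mathbf Y,\rho))\le\rho$.

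This is a statement about a single supervised learning problem. The next theorem transfers it to the whole run.

**Theorem 4.7.** *Suppose Assumption 4.6 and one of the following conditions hold.*

**(a) Weak dependence.** *For some $\beta\in(0,1]$ there are $a_{jl}\ge0$ with $\sum_l a_{jl}\le1-\beta$ and*
$$d_{tv}\big(p_j(\cdot\mid x),p_j(\cdot\mid x')\big)\le\sum_l a_{jl}\mathbf 1\{x_l\ne x'_l\}\quad\text{for all }j,x,x'.$$
*Moreover, $\Pr(j\in M\mid X=x)\le\beta/(8L)$ for all $j,x$. Set $\varepsilon_t=\max\{(1-\beta/2)^{t-1},\varepsilon\}$.*

**(b) Any temperature.** *Assumption 4.1 holds with $\eta\le b^2/(512\max\{L,\Delta\})$. Set $\varepsilon_t=t^{-2}+\varepsilon$ and $\beta=1$.*

*Let $n\ge32L^2\beta^{-2}\varepsilon^{-2}\log(3dT/\delta)$. Then Algorithm 2, from any initialization, can be coupled with matrices $\mathbf X^{(t)}$ such that each $(\mathbf X^{(t)},\mathbf M)$ is a clean sample with the given observed entries. With probability at least $1-\delta$, for all $t\le T$:*

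- *every conditional fitted in sweep $t$ has error at most $\varepsilon_t$;*
- *the imputed matrix after sweep $t$ satisfies $\mathrm{dist}(\mathbf X^{(t)},\mathbf Y)\le\varepsilon_t/L$.*

Thus the output of MICE differs from a perfect imputation in a small fraction of each column. Case (a) bounds only the missing probabilities of single entries, so whole blocks may be missing together.

We next give two learners that satisfy Assumption 4.6. The *table learner* applies $\mathrm{Fit}_j$ to the frequency tables of the rows in which $j$ is observed.

The *logistic learner* is for Ising models. Let $\phi(x)$ be $x$ with its $j$th coordinate replaced by $1$, and let $\lambda=\log(1/b)$. The learner returns the conditional with log-odds $\langle\hat\theta,\phi(x)\rangle$, where
$$\hat\theta\in\arg\min_{\|\theta\|_1\le\lambda}\ \frac1n\sum_{i:\,j\notin M_i}\log\big(1+e^{-Y_{ij}\langle\theta,\phi(Y_i)\rangle}\big)+\frac{20\lambda\rho}{L}\|\theta_{-j}\|_1.\tag{4}$$

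**Lemma 4.8.** *Suppose $\Pr(j\in M\mid X=x)\le1/2$ for all $j,x$. Then Assumption 4.6 holds in both of the following cases.*

1. *For the table learner and any MRF, with $L=120\Delta b^{-(2\Delta+1)}$, if $n\ge c_0L^2\varepsilon^{-2}(\Delta\log(kd)+\log(T/\delta))$.*
2. *For the logistic learner and an Ising model, with $L=51200\,\Delta^2\lambda/b^2$, if $n\ge c_0L^2\varepsilon^{-2}\log(2dT/\delta)$.*

Combining Theorem 4.7(b) with Lemma 4.8 gives the following.

**Corollary 4.9.** *Let $p$ be an Ising model, and let Assumption 4.1 hold with $\eta\le b^4/(c_0\Delta^2\lambda)$. Then $n=O\big(\Delta^4\lambda^2b^{-4}\varepsilon^{-2}\log(2d/(\varepsilon\delta))\big)$ records and $\lceil\varepsilon^{-1/2}\rceil$ sweeps suffice for logistic MICE to learn all conditionals to error $2\varepsilon$ with probability at least $1-\delta$.*

Each sweep solves $d$ convex problems, so there is no search over neighborhoods. Under weak dependence, Theorem 4.7(a) reaches error $\varepsilon$ after $1+\lceil2\beta^{-1}\log(1/\varepsilon)\rceil$ sweeps.

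### 4.3 Exact Conditionals Can Be Exponentially Slow

One might expect the best learner for MICE to be the one that fits its training distribution perfectly. *Exact MICE* is this idealization. It acts on the joint law of the imputed row and the mask, and it redraws a missing $Y_j$ from the current law of $Y_j$ given $Y_{-j}$ and $j\notin M$.

**Theorem 4.10.** *Let $d$ be even and $\eta\in(0,1/2)$. There is an Ising model with $\Delta=1$, $b=1/4$ and $\beta=1/2$, and a mask independent of $X$ with $\Pr(j\in M)=\eta$ for all $j$, such that the following holds. Start exact MICE from independent draws from the true marginals, and let $q_t$ be the law of the imputed row after $t$ sweeps. Then every edge $\{j,l\}$ satisfies*
$$\big|q_t(x_j=x_l)-p(x_j=x_l)\big|\ \ge\ \eta/2-(8td+2)\,e^{-d/64}.$$

When $\eta$ is a small constant, Theorem 4.7(a) applies to this instance. Logistic MICE then needs $O(\log(1/\varepsilon))$ sweeps, while exact MICE needs $e^{\Omega(d)}$. The reason is that an unrestricted learner can tell from the other coordinates that a row was imputed. It then reproduces the errors of the other imputed rows.

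## 5 Discussion and Future Work

We showed that bounded-degree MRFs can be learned under arbitrary MAR mechanisms, at the complete-data rate in $d$ and $\varepsilon$, up to a missing rate of order $1/\Delta$. This order is optimal. We also gave high-dimensional finite-sample guarantees for MICE.

Several questions remain, and we have not optimized constants. Proposition 4.5 uses an interaction of order $\Delta+1$, so Ising models may tolerate a larger missing rate. Our threshold for MICE depends on $b$, and we do not know whether MICE attains the threshold of FCI.

## References

- S. Balakrishnan, M. Wainwright, B. Yu. Statistical guarantees for the EM algorithm. *Ann. Statist.*, 2017.
- A. Bhattacharyya, C. Daskalakis, T. Gouleakis, Y. Wang. Learning high-dimensional Gaussians from censored data. *AISTATS*, 2025.
- C. Borgs, J. Chayes, J. Kahn, L. Lovász. Left and right convergence of graphs with bounded degree. *Random Struct. Algorithms*, 2013.
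- G. Bresler, E. Mossel, A. Sly. Reconstruction of Markov random fields from samples. *SIAM J. Comput.*, 2013.
- D. Brook. On the distinction between the conditional probability and the joint probability approaches in the specification of nearest-neighbour systems. *Biometrika*, 1964.
- G. Celeux, J. Diebolt. The SEM algorithm. *Comput. Statist. Quarterly*, 1985.
- B.-E. Chérief-Abdellatif, J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a Bayesian approach. arXiv:2603.23449, 2026.
- R. Dobrushin. Prescribing a system of random variables by conditional distributions. *Theory Probab. Appl.*, 1970.
- N. Friedman. Learning belief networks in the presence of missing values and hidden variables. *ICML*, 1997.
- S. Goel, D. Kane, A. Klivans. Learning Ising models with independent failures. *COLT*, 2019.
- D. Gottesman. Fault-tolerant quantum computation with constant overhead. *Quantum Inf. Comput.*, 2014.
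- L. Hamilton, F. Koehler, A. Moitra. Information theoretic properties of Markov random fields, and their algorithmic applications. *NeurIPS*, 2017.
- A. Klivans, R. Meka. Learning graphical models using multiplicative weights. *FOCS*, 2017.
- F. Liang, B. Jia, J. Xue, Q. Li, Y. Luo. An imputation-consistency algorithm for high-dimensional missing data problems and beyond. arXiv:1802.02251, 2018.
- J. Liu, A. Gelman, J. Hill, Y.-S. Su, J. Kropko. On the stationary distribution of iterative imputations. *Biometrika*, 2014.
- P.-L. Loh, M. Wainwright. High-dimensional regression with noisy and missing data. *Ann. Statist.*, 2012.
- K. Mohan, J. Pearl, J. Tian. Graphical models for inference with missing data. *NeurIPS*, 2013.
- J. Näf, E. Scornet, J. Josse. What is a good imputation under MAR missingness? arXiv:2403.19196, 2024.
- P. Ravikumar, M. Wainwright, J. Lafferty. High-dimensional Ising model selection using $\ell_1$-regularized logistic regression. *Ann. Statist.*, 2010.
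- D. Rubin. Inference and missing data. *Biometrika*, 1976.
- N. Santhanam, M. Wainwright. Information-theoretic limits of selecting binary graphical models in high dimensions. *IEEE Trans. Inf. Theory*, 2012.
- S. van Buuren, K. Groothuis-Oudshoorn. mice: Multivariate imputation by chained equations in R. *J. Stat. Softw.*, 2011.
- J. van den Berg, C. Maes. Disagreement percolation in the study of Markov fields. *Ann. Probab.*, 1994.
- R. Wu, M. Uehara, W. Sun. Distributional offline policy evaluation with predictive error guarantees. *ICML*, 2023.
- X. Yi, C. Caramanis. Regularized EM algorithms: a unified framework and statistical guarantees. *NeurIPS*, 2015.
- J. Zhu, T. Raghunathan. Convergence properties of a sequential regression multiple imputation algorithm. *JASA*, 2015.
- Y. Zou, H. Hu, G. Kremling, J. Näf. Asymptotics of nonparametric estimation under general non-monotone MAR missingness: a nonparametric maximum likelihood approach. arXiv:2608.10113, 2026.
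- Y. Zou, J. Näf. A missing guarantee for MICE: population-level convergence with nonparametric conditionals. arXiv:2612.49031, 2027.

## A Supporting Lemmas

**Lemma A.1 (Cluster size).** *Under Assumption 4.1, for every fixed model $f$, window $W$, point $x$ and $s\ge1$,*
$$\Pr\big(|C_f(W,M)|\ge s\mid X=x\big)\le(3\Delta\eta)^s.$$

*Proof.* Explore the cluster using a list that initially equals $W$. At each step, take the smallest unexamined coordinate $i$ on the list and ask whether $i\in M$. If the answer is yes, add $S_i$ to the list.

If the cluster has at least $s$ elements, the $s$th positive answer occurs within the first $|W|+(s-1)\Delta\le(s+2)\Delta$ questions. The positions of the first $s$ positive answers determine the corresponding coordinates. Hence $M$ contains one of at most
$$\binom{(s+2)\Delta}{s}\le\Delta^s\,\frac{(s+2)^s}{s!}$$
fixed sets of size $s$.

It remains to check that $(s+2)^s/s!\le3^s$. For $s=1,2,3$ the left side is $3$, $8$ and $125/6$. For $s\ge4$, Stirling's bound gives $(s+2)^s/s!\le e^{s+2}/\sqrt{2\pi s}\le3^s$. A union bound with Assumption 4.1 completes the proof. ∎

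**Lemma A.2 (Imputing a cluster).** *Let $\mathrm{err}(f)\le\varepsilon$, let $x\in\Sigma^d$, and let $g$ be the distribution (2) for the record $(m,x_{-m})$ and its cluster $C$. Then for every $y\in\Sigma^C$,*
$$e^{-2|C|\varepsilon}\le\frac{g(y)}{p(y\mid x_{-C})}\le e^{2|C|\varepsilon}.$$

*Proof.* The points $y^{(l-1)}$ and $y^{(l)}$ agree outside coordinate $i_l$. Telescoping gives
$$\frac{p(y\mid x_{-C})}{p(y^{(0)}\mid x_{-C})}=\prod_{l=1}^{|C|}\frac{p_{i_l}(y_{i_l}\mid y^{(l)},x_{-C})}{p_{i_l}(o\mid y^{(l)},x_{-C})},$$
where $y^{(0)}=(o,\dots,o)$ does not depend on $y$. Each factor is within $e^{\pm\varepsilon}$ of the corresponding factor in (2). So the two products are within $e^{\pm|C|\varepsilon}$ of each other, and so are their sums over $y$. Normalizing proves the claim. ∎

**Lemma A.3 (Fitting).** *Fix $j$ and $\xi\le1/10$, and suppose that all tables are positive. Suppose that for each $U\supseteq N(j)$ with $j\notin U$ and $|U|\le2\Delta$, there is a positive function $z_U$ such that*
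$$\left|\frac{\hat\tau_{U\cup\{j\}}(a,x_U)}{z_U(x_U)\,p_j(a\mid x)}-1\right|\le\xi\quad\text{for all }a,x.$$
*Then the output of $\mathrm{Fit}_j$ has error at most $6.1\,\xi$.*

*Proof.* Let $\gamma=\log\frac{1+\xi}{1-\xi}\le2.01\,\xi$. For each such $U$ and every $x$, we have $d_H(\hat p_j(\cdot\mid x_U),p_j(\cdot\mid x))\le\gamma$. Therefore the objective in (3) is at most $2\gamma$ at $S=N(j)$, and hence also at $S_j$. Taking $S'=N(j)$ and using the triangle inequality gives $\mathrm{err}(f_j)\le2\gamma+\gamma\le6.1\,\xi$. ∎

## B Missing Proofs in Section 4

### B.1 Proof of Lemma 4.2

Write $\varepsilon=\mathrm{err}(f)$, $C=C_f(W,M)$ and $R=g(X_C)/p(X_C\mid X_{-C})$, with $R=1$ if $C$ is empty.

The set $C$ is determined by $M$, and $g$ is determined by the record. Every coordinate of $W\setminus C$ is observed. By (M1), the quantity $\mathbb E[\mathbf 1\{X_W=v\}R\mid M,X_{-C}]$ is therefore the probability that imputing $C$ from $g$ produces the value $v$ on $W$. Hence
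$$\frac{\tau_W(v)}{p_W(v)}=\mathbb E\big[\mathbf 1\{|C|\le t\}\,R\ \big|\ X_W=v\big].\tag{5}$$
By Lemma A.2,
$$\big|\mathbf 1\{|C|\le t\}R-1\big|\le\big(e^{2|C|\varepsilon}-1\big)+\mathbf 1\{|C|>t\}.$$
Lemma A.1 holds for each $x$, so it also holds given $X_W=v$. The second term thus has conditional mean at most $\kappa^{t+1}$. The conditional mean of the first term is
$$\sum_{s\ge1}\Pr(|C|\ge s\mid X_W=v)\,e^{2(s-1)\varepsilon}(e^{2\varepsilon}-1)\le\frac{\kappa(e^{2\varepsilon}-1)}{1-\kappa e^{2\varepsilon}}\le3\kappa\varepsilon.$$
Here we used $e^{2\varepsilon}-1\le2.5\,\varepsilon$ for $\varepsilon\le1/5$, and $\kappa\le1/40$.

For $t=0$, the right side of (5) equals $\Pr(C=\emptyset\mid X_W=v)\in[1-\kappa,1]$ for every $f$. ∎

### B.2 Proof of Theorem 4.3

We show by induction that $\mathrm{err}(f^t)\le2^{-t}/5$. Condition on the rounds before $t$, and suppose they succeeded. The batch $\mathcal D_t$ is independent of $f^{t-1}$, so Lemma 4.2 applies with $\kappa\le1/40$.

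For $t=0$, the relative bias of each cell is at most $1/40$. For $t\ge1$, it is at most
$$\frac3{40}\cdot\frac{2^{-(t-1)}}5+40^{-(t+1)}\le(0.03+0.00125)\,2^{-t}.$$
In both cases it is at most $0.03125\cdot2^{-t}$.

Each cell $\hat\tau_W(v)$ is an average of $n_t$ independent indicators with mean at most $2p_W(v)$. Let $\alpha_t=2^{-t}/1000$. Bernstein's inequality gives
$$\Pr\big(|\hat\tau_W(v)-\tau_W(v)|>\alpha_t\,p_W(v)\big)\le2\exp\big(-n_t\alpha_t^2\,b^{2\Delta+1}/5\big).$$
There are at most $(kd+1)^{2\Delta+1}$ pairs $(W,v)$. By the choice of $n_t$, with probability at least $1-\delta\,2^{-(T-t+1)}$, all of them satisfy
$$\left|\frac{\hat\tau_W(v)}{p_W(v)}-1\right|\le0.03225\cdot2^{-t}.$$
Lemma A.3 with $z_U=p_U$ now gives $\mathrm{err}(f^t)\le6.1\cdot0.03225\cdot2^{-t}\le2^{-t}/5$. The failure probabilities sum to at most $\delta$, and $2^{-T}\le\varepsilon$.

The sample size follows from $\sum_t4^t(T-t+1)=O(4^T)=O(\varepsilon^{-2})$. For the running time, there are $(kd)^{O(\Delta)}$ table cells and comparisons in (3). Each imputation enumerates at most $k^T$ values. ∎

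### B.3 Proofs of Corollary 4.4 and Proposition 4.5

Suppose two instances have the same law of records. Apply Theorem 4.3 with $\delta<1/2$ and the smaller of their two values of $b$. For every $\varepsilon$, some model is within $\varepsilon$ of both instances, so their conditionals agree. The telescoping identity in Lemma A.2, with $C=[d]$, shows that the distributions agree.

For graph recovery, the influences under $f^T$ and under $p$ differ by at most $2\varepsilon<\alpha/2$. It suffices to threshold the former at $\alpha/2$.

For Proposition 4.5, compare the uniform distribution on $\{\pm1\}^d$ with
$$p(x)=2^{-d}\big(1+\tfrac12x_1x_2\cdots x_{\Delta+1}\big).$$
The first has the empty graph, and the second has a clique on $[\Delta+1]$. Let $M$ consist of one uniformly random element of $[\Delta+1]$, independent of $X$. Assumption 4.1 holds with $\eta=1/(\Delta+1)$. Under both distributions, the observed entries are uniform given $M$. ∎

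### B.4 Proof of Theorem 4.7

We run a *reference matrix* $\mathbf X$ alongside the algorithm. It starts at the true data, including the hidden values. Whenever the algorithm redraws $Y_{ij}$, we redraw $X_{ij}$ from the true conditional $p_j(\cdot\mid X_i)$. Given the past, these draws are independent across rows.

By (M1), each update preserves the law of a clean sample. So $(\mathbf X,\mathbf M)$ is a clean sample at every fixed step, however its draws are coupled with those of $\mathbf Y$ within a row. Moreover, $\mathbf Y$ is always a completion of it.

By a union bound, with probability at least $1-\delta/3$, the event in Assumption 4.6 holds for the current reference matrix at all $dT$ fits. That event is uniform over completions, so the dependence of $\mathbf Y$ on the data does not matter. It remains to show that $\mathrm{dist}(\mathbf X,\mathbf Y)\le\varepsilon_t/L$ throughout sweep $t$.

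**Case (a).** In each row, couple the two draws maximally. By Hoeffding's inequality, with probability at least $1-\delta/3$, each column has a missing fraction of at most $\beta/(4L)$. In particular, the initial distance is at most $\varepsilon_1/L$.

Suppose the distance is at most $\varepsilon_t/L$ just before column $j$ is updated in sweep $t$. Then $\mathrm{err}(\hat f_j)\le\varepsilon_t$. By (1) and the triangle inequality, the two draws in a row with $j\in M_i$ differ with probability at most
$$\varepsilon_t+\sum_la_{jl}\mathbf 1\{X_{il}\ne Y_{il}\}.$$
So the new fraction of disagreements in column $j$ has conditional mean at most $(\beta/4+1-\beta)\,\varepsilon_t/L$.

By Hoeffding's inequality, this fraction exceeds its conditional mean by more than $\beta\varepsilon/(4L)$ with probability at most $\delta/(3dT)$. Otherwise it is at most
$$(1-\beta/2)\,\varepsilon_t/L\le\varepsilon_{t+1}/L\le\varepsilon_t/L.$$
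The bound therefore persists during sweep $t$, and it improves to $\varepsilon_{t+1}/L$ by the end of the sweep. Induction proves case (a).

**Case (b).** We proceed in three steps.

*Step 1: the coupling.* Give each update of each missing entry two independent uniform variables $V,V'$ on $[0,1]$. Let $\Phi_j(x,V)$ be the inverse-CDF sample from $p_j(\cdot\mid x)$, for a fixed order on $\Sigma$. It depends on $x$ only through $x_{N(j)}$. If $V\le b$, it equals the first symbol for every $x$.

We always set $X_{ij}=\Phi_j(X_i,V)$. Let $\bar\varepsilon_t=\min\{\varepsilon_t,1\}$, and call an update in sweep $t$ a *fault* if $V'\le\bar\varepsilon_t$.

If $\mathrm{err}(\hat f_j)\le\varepsilon_t$, then (1) lets us write $\hat f_j=(1-\bar\varepsilon_t)p_j+\bar\varepsilon_tr_j$ for some conditional distribution $r_j$. At a fault we draw $Y_{ij}$ from $r_j(\cdot\mid Y_i)$, and otherwise we set $Y_{ij}=\Phi_j(Y_i,V)$. If $\mathrm{err}(\hat f_j)>\varepsilon_t$, we draw $Y_{ij}$ from $\hat f_j$ independently. In either case $Y_{ij}$ has the law required by the algorithm.

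*Step 2: safe components.* Let $C$ be a connected component of the subgraph of $G$ induced by $M_i$. Its neighbors outside $C$ are observed, so the two matrices agree on them in row $i$. Call a sweep a *reset* for $C$ if all its updates in $C$ have $V\le b$. Call $C$ *unsafe at $t$* if either of the following holds:

- none of the sweeps $1,\dots,t-1$ is a reset;
- for some $r\le t$, sweep $r$ has a fault in $C$, and none of the sweeps $r+1,\dots,t-1$ is a reset.

If $C$ is safe at $t$, then there is a last reset before sweep $t$, and no fault occurs in $C$ from the start of that reset to the end of sweep $t$. The reset makes $X_{i,C}=Y_{i,C}$, and the later updates preserve this equality. So the matrices agree on $C$ during sweep $t$, provided that all fits so far have met their accuracies.

Let $B_{ilt}$ indicate that $l\in M_i$ and that the component of $l$ is unsafe at $t$. This variable depends only on $M_i$ and the uniform variables of row $i$. Hence the $B_{ilt}$ are independent across $i$.

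*Step 3: the probability of being unsafe.* Fix the mask, let $|C|=s$, and put $z=b^s$. Each sweep is a reset with probability $z$, independently of the other sweeps and of the faults. For $r\ge0$,
$$(1-z)^r\le e^{-zr}\le(1+zr/2)^{-2}\le4z^{-2}(r+2)^{-2}.$$
Thus $C$ is unsafe at $t$ with probability at most
$$(1-z)^{t-1}+\sum_{r=1}^ts\,\varepsilon_r(1-z)^{\max\{t-1-r,0\}}\le\frac{4s}{z^2}\Big(t^{-2}+\sum_{r=1}^t\frac{r^{-2}+\varepsilon}{(t+1-r)^2}\Big)\le\frac{32s}{z^2}\,\varepsilon_t.$$
The last step uses $\sum_{r\ge1} r^{-2}\le7/4$ and
$$\sum_{r=1}^t\frac1{r^2(t+1-r)^2}=\frac1{(t+1)^2}\sum_{r=1}^t\Big(\frac1r+\frac1{t+1-r}\Big)^2\le\frac7{t^2}.$$

In a graph of degree at most $\Delta$, at most $(e\Delta)^{s-1}$ connected sets of size $s$ contain a given vertex (Borgs et al., 2013). Each is contained in $M_i$ with probability at most $\eta^s$. Since $e\Delta\eta/b^2\le1/2$,
$$\mathbb EB_{ilt}\le\frac{32\eta\,\varepsilon_t}{b^2}\sum_{s\ge1}s\Big(\frac{e\Delta\eta}{b^2}\Big)^{s-1}\le\frac{128\eta\,\varepsilon_t}{b^2}\le\frac{\varepsilon_t}{4L}.$$
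By Hoeffding's inequality and a union bound, with probability at least $1-\delta/3$, we have $\frac1n\sum_iB_{ilt}\le\varepsilon_t/L$ for all $l$ and all $t\le T$.

On this event, we induct over the fits. If all earlier fits met their accuracies, Step 2 gives $\mathrm{dist}(\mathbf X,\mathbf Y)\le\varepsilon_t/L$. The next fit then meets its accuracy as well. ∎

### B.5 Proof of Lemma 4.8

Fix $j$ and $\rho$, and put $u=\rho/L\ge\varepsilon/L$. Let $\mathbf Y$ be any completion with $\mathrm{dist}(\mathbf X,\mathbf Y)\le u$. The concentration events below involve only the clean sample, and they have the required probability by the choice of $n$.

**Table learner.** For a window $W\ni j$, let $\tau_W(v)=\Pr(j\notin M,X_W=v)\ge b^{2\Delta+1}/2$. By Hoeffding's inequality, all corresponding clean counts, divided by $n$, are within $u$ of these probabilities.

Passing from $\mathbf X$ to $\mathbf Y$ changes each frequency by at most $2\Delta u$. So each cell has relative error at most $6\Delta u\,b^{-(2\Delta+1)}=\rho/20\le1/10$.

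By (M2), for $U\supseteq N(j)$,
$$\tau_{U\cup\{j\}}(a,x_U)=\Pr(j\notin M,X_U=x_U)\,p_j(a\mid x).$$
Lemma A.3 now bounds the error by $6.1\rho/20\le\rho$.

**Logistic learner.** Let $\theta^\star$ be the true coefficient vector. It satisfies $\|\theta^\star\|_1=\max_x|\langle\theta^\star,\phi(x)\rangle|\le\lambda$. Let $\mathcal L_{\mathbf Y}$ be the loss in (4) without the penalty, and define
$$\Gamma_{\mathbf Y}=\frac1n\sum_{i:\,j\notin M_i}\phi(Y_i)\phi(Y_i)^\top,\qquad\Gamma=\mathbb E\,\Gamma_{\mathbf X}.$$
By (M2), $\mathbb E\nabla\mathcal L_{\mathbf X}(\theta^\star)=0$. By Hoeffding's inequality, every entry of $\nabla\mathcal L_{\mathbf X}(\theta^\star)$ and of $\Gamma_{\mathbf X}-\Gamma$ is at most $u$ in absolute value.

Passing from $\mathbf X$ to $\mathbf Y$ changes each entry of the Gram matrix by at most $4u$. It changes each gradient entry by at most $(2+\lambda/2)u$, because the responses are observed and the sigmoid is $1/4$-Lipschitz. Since $\lambda\ge\log2$,
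$$\|\nabla\mathcal L_{\mathbf Y}(\theta^\star)\|_\infty\le\zeta:=5\lambda u,\qquad\max_{l,l'}|(\Gamma_{\mathbf Y}-\Gamma)_{ll'}|\le5u.\tag{6}$$

Let $v=\hat\theta-\theta^\star$, $N=N(j)$, $R=[d]\setminus(N\cup\{j\})$ and $Q=\mathbb E\langle v,\phi(X)\rangle^2$. The penalty in (4) has weight $4\zeta$. Convexity and the optimality of $\hat\theta$ give
$$0\le D:=\mathcal L_{\mathbf Y}(\hat\theta)-\mathcal L_{\mathbf Y}(\theta^\star)-\langle\nabla\mathcal L_{\mathbf Y}(\theta^\star),v\rangle\le\zeta\|v\|_1+4\zeta\big(\|v_N\|_1-\|v_R\|_1\big).\tag{7}$$

We first bound $\|v\|_1$ in terms of $Q$. For every $x$, we have $|v_j|\le|\langle v,\phi(x)\rangle|+\|v_{-j}\|_1$. Hence
$$\|v\|_1\le\sqrt Q+2\|v_N\|_1+2\|v_R\|_1.$$
Substituting this into (7) gives $2\|v_R\|_1\le\sqrt Q+6\|v_N\|_1$, and therefore $\|v\|_1\le2\sqrt Q+8\|v_N\|_1$.

For $l\ne j$, the conditional variance given $X_{-l}$ shows that $Q\ge4b(1-b)v_l^2\ge2b\,v_l^2$. It follows that $\|v\|_1\le8\Delta\sqrt{Q/b}$.

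On the feasible set, the derivative of the sigmoid is at least $b/4$. Also $v^\top\Gamma v\ge Q/2$ and $u\le2/L\le b/(1280\Delta^2)$. Using (6),
$$D\ge\frac b8\,v^\top\Gamma_{\mathbf Y}v\ge\frac b8\Big(\frac b{128\Delta^2}-5u\Big)\|v\|_1^2\ge\frac{b^2}{2048\Delta^2}\|v\|_1^2.$$
By (7), $D\le5\zeta\|v\|_1$. Hence $\|v\|_1\le51200\,\Delta^2\lambda u/b^2=\rho$. The error of the fitted conditional is $\max_x|\langle v,\phi(x)\rangle|\le\|v\|_1\le\rho$. ∎

### B.6 Proof of Theorem 4.10

Let $h=d/2$. Under $p$, let the pairs $(x_{2i-1},x_{2i})$ be independent, with uniform marginals and agreement probability $3/4$. With probability $\eta$ all odd coordinates are missing, and with probability $\eta$ all even coordinates are missing. Otherwise the record is complete.

Let $A$, $B$ and $w$ be the sub-probability mass functions of the imputed rows with these three masks. Then $w=(1-2\eta)p$ at all times. Initially $A=B=\eta\nu$, where $\nu$ is the uniform distribution.

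These functions depend only on the products $y_i=x_{2i-1}x_{2i}$, and exact MICE preserves this property. So we regard them as measures on $y\in\{\pm1\}^h$. Updating coordinate $2i-1$ replaces the conditional law of $y_i$ under $A$ by that under $B+w$. Updating coordinate $2i$ then does the same for $B$, using the new $A+w$.

Fix $y_{-i}$, and let $\bar A,\bar B,\bar w$ be the total masses of the two points that share it. These totals are unchanged by the two updates, which give
$$A'=\frac{\bar A}{\bar B+\bar w}\,(B+w),\qquad B'=\frac{\bar B}{\bar A+\bar w}\,(A'+w).$$

We claim that $B\le A+w$ after every pair of updates. This holds initially. If it holds before the pair, then $\bar B\le\bar A+\bar w$, and so $B'\le A'+w$.

Using $B\le\bar B\le\bar A+\bar w$, we obtain
$$B'\ge B\cdot\frac{\bar A}{\bar A+\bar w}\cdot\frac{\bar B}{\bar B+\bar w}\ge B-\frac{B\,\bar w}{\bar A+\bar w}-\frac{B\,\bar w}{\bar B+\bar w}\ge B-2\bar w.$$
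At both points, $\bar w\le4p(y)$. After $t$ sweeps, that is, $th$ pairs of updates, we thus have $B\ge\eta\nu-8th\,p$.

Now $q_t=A+B+w\ge2B$ and $q_0=2\eta\nu+w$. Hence $q_0-q_t\le(16th+1)\,p$. Since $q_t\ge w$, we also have $q_0-q_t\le\nu$.

Let $E$ be the event that at most $5h/8$ pairs agree. By Hoeffding's inequality, both $p(E)$ and $\nu(E^c)$ are at most $e^{-h/32}$. Therefore
$$d_{tv}(q_0,q_t)=\sum_y\big(q_0(y)-q_t(y)\big)_+\le(16th+1)\,p(E)+\nu(E^c)\le(8td+2)\,e^{-d/64}.$$
Each pair agrees with probability $3/4-\eta/2$ under $q_0$, and with probability $3/4$ under $p$. The theorem follows. ∎
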